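# Gaussian Bounds for Waiting Times by a Single Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail probabilities are often estimated by treating the signed log-likelihood as a standard Gaussian. Harremoës proved that for a negative binomial distribution this estimate never exceeds the true distribution function. His theorem contains the Zubkov–Serov inequalities for the binomial distribution. We give a short proof in which a beta integrand is compared with one Gaussian curve, chosen to cross it at the point where the tail begins. The signed log-likelihood is never differentiated, and the only inequality to be checked for the family is that $u/(1-u)^2$ increases. The same comparison handles the Gamma, inverse Gaussian and Poisson distributions.

## I. Choice of Gaussian

Our problem is to bound an exact tail probability by means of the likelihood ratio statistic. Let $W$ have the negative binomial distribution $nb(p,\ell)$, where $0<p<1$ and $\ell>0$, so that

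$$
\Pr(W=j)=\frac{\Gamma(\ell+j)}{\Gamma(\ell)\,j!}\,p^{\ell}(1-p)^{j},\qquad j=0,1,2,\dots
$$

If $W=k$ is observed, then $p$ is estimated by $\hat p=\ell/(\ell+k)$. With $0\ln 0=0$, the signed square root of the likelihood ratio statistic is

$$
G(k)=\operatorname{sgn}(p-\hat p)\left(2\ell\ln\frac{\hat p}{p}+2k\ln\frac{1-\hat p}{1-p}\right)^{1/2}.\tag{1}
$$

The main theorem of Harremoës [1, Thm. 8] says that, for real $\ell\ge1$, the probability $\Pr(W\le k)$ is at least the probability that a standard Gaussian falls below $G(k)$.

For integer $\ell$ this is equivalent to the binomial inequalities of Zubkov and Serov [2], who trace them to Alfers and Dinges [3]. The Gamma and Poisson cases were treated by Harremoës and Tusnády [4]. The shortest earlier proofs that we know are those in [1] and [2], and they use the same method. The difference of the two probabilities is regarded as a function of $p$ that vanishes at both ends, and its derivative is shown to change sign once. This requires the monotonicity of

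$$
\frac{p-\hat p}{(1-p)\,G(k)},\tag{2}
$$

which is obtained by two more differentiations and a sign analysis on either side of $\hat p$. A later and longer proof [5] passes through a sharper comparison with Gamma distributions and covers all $\ell>0$.

Here we keep $p$ fixed and let the Gaussian depend on it. On a logarithmic scale, $\Pr(W\le k)$ is the fraction of the area under the likelihood curve that lies to the left of $p$. We choose the Gaussian curve that has the same peak as the likelihood and the same height at $p$. Its fraction of area to the left of $p$ is exactly the claimed bound. It lies below the likelihood to the left of $p$ and above it to the right, and the theorem follows.

The ingredients have precedents. Carter and Pollard [6] bound the beta integrand of a symmetric binomial tail by Gaussian curves, using Taylor's and Stirling's formulas. Henzi and Dümbgen [7, Sec. 4] compare a beta density with a Gaussian of fixed width centered at its mode, and they cancel the normalizing constant by splitting the integral at the threshold. Single crossing is a classical test for stochastic order [5, Lemma 4], and the monotonicity of our function $h$ has a counterpart in another variable in [5, Lemma 2]. What we add is the choice of a width that puts the crossing at the threshold.

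Throughout, $\phi(x)=(2\pi)^{-1/2}e^{-x^2/2}$ and $\Phi(t)=\int_{-\infty}^t\phi(x)\,dx$.

Section II recalls the signed log-likelihood and proves the comparison lemma. Section III proves the main theorem and then turns to the other families. Section IV is a brief discussion. The whole proof of the main theorem consists of Lemma 2, Lemma 3 and the lines following Theorem 4. The appendix contains only side results.

## II. The signed log-likelihood

Let $P$ be a distribution with mean $\mu$, and let $P^x$ be the member with mean $x$ of the natural exponential family generated by $P$. If $x$ is an atom at an end of the support, we take $P^x$ to be the point mass at $x$. Since $\ln(dP^x/dP)$ is affine on the support of $P^x$, the information divergence is

$$
D(P^x\Vert P)=\ln\frac{dP^x}{dP}(x).\tag{3}
$$

**Definition 1.** The *signed log-likelihood* of $P$ is

$$
G(x)=\operatorname{sgn}(x-\mu)\,\bigl(2D(P^x\Vert P)\bigr)^{1/2}.
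$$

For $P=nb(p,\ell)$ we have $\mu=\ell(1-p)/p$ and $P^k=nb(\hat p,\ell)$, so the definition agrees with (1). All our tail bounds come from the next lemma.

**Lemma 2.** *Let $T$ have a density proportional to $e^{-\psi(s)}$ on $(-\infty,b)$, where $0<b\le\infty$. Suppose that $\psi(0)=\psi'(0)=0$ and that $\psi''$ is continuous, positive and strictly increasing. Then for every $t<b$*

$$
\Pr(T\le t)>\Phi\Bigl(\operatorname{sgn}(t)\bigl(2\psi(t)\bigr)^{1/2}\Bigr).
$$

*Proof.* By Taylor's formula, $2\psi(s)=s^2h(s)^2$, where

$$
h(s)=\left(2\int_0^1(1-v)\,\psi''(vs)\,dv\right)^{1/2}
$$

is positive and strictly increasing. Thus the density of $T$ is $C\phi(s\,h(s))$ for some constant $C$. Put $c=h(t)$. We have $h<c$ to the left of $t$ and $h>c$ to the right of $t$, so

$$
\begin{aligned}
\Pr(T\le t)&>C\int_{-\infty}^{t}\phi(cs)\,ds=\frac Cc\,\Phi(ct),\\
\Pr(T>t)&<C\int_{t}^{\infty}\phi(cs)\,ds=\frac Cc\,\bigl(1-\Phi(ct)\bigr).
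\end{aligned}
$$

Hence $\Pr(T\le t)>\Phi(ct)$, by the first line if $C\ge c$ and by the second if $C<c$. Finally, $ct=\operatorname{sgn}(t)(2\psi(t))^{1/2}$. ∎

## III. Inequalities for waiting times and counts

We begin with the classical beta integral for the negative binomial distribution function.

**Lemma 3.** *Let $W$ be $nb(p,\ell)$ and let $k\ge0$ be an integer. Then $\Pr(W\le k)=\Pr(U\le p)$, where $U$ has a density proportional to $u^{\ell-1}(1-u)^k$ on $(0,1)$.*

*Proof.* Let $f_j(u)=\frac{\Gamma(\ell+j+1)}{\Gamma(\ell)\,j!}u^{\ell-1}(1-u)^j$ be the beta density with parameters $\ell$ and $j+1$, and let $f_{-1}=0$. The product rule gives $\frac{d}{dp}\Pr(W=j)=f_j(p)-f_{j-1}(p)$. Sum over $j\le k$ and integrate from $p=0$, where $\Pr(W\le k)$ tends to zero. ∎

**Theorem 4.** *Let $W$ be $nb(p,\ell)$ with $0<p<1$ and real $\ell>0$. For every integer $k\ge0$,*

$$
\Phi(G(k))<\Pr(W\le k).
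$$

*Proof.* Let $k\ge1$, take $U$ from Lemma 3, and put $T=\ln(U/\hat p)$. With $u=\hat pe^s$ we have $du=u\,ds$. Hence the density of $T$ on $(-\infty,-\ln\hat p)$ is proportional to $u^\ell(1-u)^k$, and so to $e^{-\psi(s)}$, where

$$
\psi(s)=\ell\ln\frac{\hat p}{u}+k\ln\frac{1-\hat p}{1-u},\qquad
\psi'(s)=\frac{ku}{1-u}-\ell,\qquad
\psi''(s)=\frac{ku}{(1-u)^2}.
$$

The first two functions vanish at $s=0$, and the third is positive and strictly increasing. Lemma 2 at $t=\ln(p/\hat p)$, together with (1), gives

$$
\Pr(W\le k)=\Pr(T\le t)>\Phi(G(k)).
$$

For $k=0$ we have $G(0)<0$ and $\Pr(W=0)=p^\ell=e^{-G(0)^2/2}$. The claim is then the usual Gaussian tail bound: for $z\le0$,

$$
\Phi(z)=\int_0^\infty\phi(z-y)\,dy\le e^{-z^2/2}\int_0^\infty\phi(y)\,dy<e^{-z^2/2}.\tag{4}
$$

∎

Continuous waiting times can be put into Lemma 2 directly.

**Theorem 5.** *If $W$ has a Gamma distribution or an inverse Gaussian distribution, then $\Phi(G(x))<\Pr(W\le x)$ for all $x>0$.*

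*Proof.* Let $\mu$ be the mean. Apply Lemma 2 to $\ln(W/\mu)$ in the first case and to $1-(\mu/W)^{1/2}$ in the second. The appendix verifies the hypotheses. ∎

We now pass from waiting times to counts. Following [1] and [4], an integer-valued variable $X$ is said to have the *intersection property* if

$$
\Pr(X<k)<\Phi(G(k))<\Pr(X\le k)\tag{5}
$$

for every $k$ in its support. The next deduction is the one used in [1].

**Corollary 6.** *If $X$ is $bin(n,p)$ with $n\ge1$ and $0<p<1$, then $X$ has the intersection property.*

*Proof.* The left inequality in (5) is trivial for $k=0$. For $1\le k\le n$, let $W$ be the number of failures before success number $k$. Then $W$ is $nb(p,k)$, and $X<k$ exactly when $W>n-k$. By (3), the signed log-likelihood of $X$ at $k$ and that of $W$ at $n-k$ both have the square

$$
2k\ln\frac{k}{np}+2(n-k)\ln\frac{n-k}{n(1-p)},
$$

and their signs are opposite. With $G$ denoting the signed log-likelihood of $X$, Theorem 4 gives

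$$
\Pr(X<k)=1-\Pr(W\le n-k)<1-\Phi(-G(k))=\Phi(G(k)).
$$

Applying this to $n-X$ at $n-k$ gives $\Pr(X>k)<\Phi(-G(k))$, which is the right inequality. ∎

**Corollary 7.** *If $X$ is Poisson with mean $\lambda>0$, then $X$ has the intersection property.*

A passage to the limit in Corollary 6 would lose strictness, so the appendix derives Corollary 7 from Lemma 2.

## IV. Discussion

The proof is shorter than those in [1] and [2] because it needs less information about the signed log-likelihood. Regard $G(k)$ as a function $g$ of $s=\ln(p/\hat p)$. Then $g'=\psi'/g$ is $\ell+k$ times the quotient (2), so the earlier proofs establish that $g$ is convex. Lemma 2 uses only that $g(s)/s=h(s)$ increases. This weaker property can be read off from Taylor's formula for $\psi=g^2/2$. There is no quotient to differentiate, no limit of $G$ to evaluate, and no special treatment of $p=\hat p$.

The paper [1] contains two further statements on contingency tables. The first is a bound on point probabilities, which is independent of the tail inequalities and is reproved in the appendix. The second is the conjecture that hypergeometric distributions satisfy (5) when $G$ is defined through mutual information. We do not prove that conjecture.

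## Appendix

### Proof of Theorem 5

Let $W$ be Gamma distributed with shape $\ell$ and mean $\mu$. By (3),

$$
\frac{G(x)^2}{2}=\ell\left(\frac x\mu-1-\ln\frac x\mu\right).
$$

The density of $T=\ln(W/\mu)$ on the real line is proportional to $e^{-\psi(s)}$, where

$$
\psi(s)=\ell(e^s-1-s),\qquad \psi''(s)=\ell e^s.
$$

Apply Lemma 2 at $t=\ln(x/\mu)$.

An inverse Gaussian with mean $\mu$ and shape $\lambda$ has the density

$$
\left(\frac{\lambda}{2\pi x^3}\right)^{1/2}\exp\left(-\frac{\lambda(x-\mu)^2}{2\mu^2x}\right).
$$

By (3) the exponent equals $-G(x)^2/2$. The increasing substitution $s=1-(\mu/x)^{1/2}$ turns $x^{-3/2}dx$ into a constant multiple of $ds$. Hence $T=1-(\mu/W)^{1/2}$ has a density on $(-\infty,1)$ proportional to $e^{-\psi(s)}$, where

$$
\psi(s)=\frac{\lambda}{2\mu}\left(\frac1{1-s}-(1-s)\right)^2,\qquad
\psi''(s)=\frac\lambda\mu\left(1+\frac3{(1-s)^4}\right).
$$

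Apply Lemma 2 at $t=1-(\mu/x)^{1/2}$. ∎

### Proof of Corollary 7

By (3), $G(k)^2/2=\lambda-k+k\ln(k/\lambda)$. For $k=0$ the left inequality in (5) is trivial and the right one is (4).

Let $k\ge1$, and let $W_j$ be the time of arrival number $j$ in a Poisson process of rate one. The variable $W_k$ is Gamma distributed with shape and mean $k$, and its signed log-likelihood at $\lambda$ is $-G(k)$. Theorem 5 gives

$$
\Pr(X<k)=1-\Pr(W_k\le\lambda)<\Phi(G(k)).
$$

The variable $T=k-W_{k+1}$ has a density on $(-\infty,k)$ proportional to $e^{-\psi(s)}$, where

$$
\psi(s)=-s-k\ln\left(1-\frac sk\right),\qquad\psi''(s)=\frac{k}{(k-s)^2}.
$$

Lemma 2 at $t=k-\lambda$ gives

$$
\Pr(X\le k)=\Pr(W_{k+1}>\lambda)=\Pr(T\le t)>\Phi(G(k)).\qquad∎
$$

### Point probabilities of contingency tables

Consider a table with $a$ rows, $b$ columns, positive counts $x_{ij}$, margins $R_i$ and $S_j$, and total $N$. Its mutual information $I$ is given by $NI=\sum_{i,j} x_{ij}\ln\frac{Nx_{ij}}{R_iS_j}$. The bound in [1, Thm. 1] is

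$$
\frac{\prod_iR_i!\,\prod_jS_j!}{N!\,\prod_{i,j}x_{ij}!}\le e^{-NI}\left(\frac{\prod_iR_i\,\prod_jS_j}{(2\pi)^{(a-1)(b-1)}N\prod_{i,j}x_{ij}}\right)^{1/2}.
$$

Both sides equal $1$ if $a=1$ or $b=1$, so let $a,b\ge2$. As in [1] we use Stirling's formula, but no constrained optimization is needed. Write $m!=(2\pi m)^{1/2}m^me^{-m+\rho(m)}$. Robbins [8] proved that $\frac1{12m+1}<\rho(m)<\frac1{12m}$ for integers $m\ge1$, so $\rho$ is positive and decreasing. The logarithm of the left side minus that of the right side is

$$
\sum_i\rho(R_i)+\sum_j\rho(S_j)-\sum_{i,j}\rho(x_{ij})-\rho(N).
$$

Each row has at least two cells, so $\rho(R_i)\le\frac12\sum_j\rho(x_{ij})$, and likewise $\rho(S_j)\le\frac12\sum_i\rho(x_{ij})$. The displayed expression is therefore at most $-\rho(N)<0$. ∎
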